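# SUPPORT FUNCTIONALS OF EQUIVALENT BALLS THAT VANISH ON A SEPARABLE SUBSPACE

Claude

*Autonomous unpublished manuscript*

**A lemma of G. Luna carries out the Bishop–Phelps theorem inside the annihilator $N^\perp$ of a finite dimensional subspace $N$ of a real Banach space $E$. For bounded sets, his density statement extends to reflexive $N$ and to no other proper closed subspace (Proposition 1.2). We ask when a much weaker consequence survives: that for every equivalent norm, some nonzero element of $N^\perp$ attains its norm. For a separable proper closed subspace $N$, this holds exactly when $N$ is reflexive or $E$ is not *orientable* (Theorem 1.6). Here $E$ is called orientable if countably many closed convex sets suffice to separate each nonzero $x$ from $-x$. In an orientable space, each nonreflexive closed subspace is antiproximinal for a dense set of equivalent norms (Proposition 1.5). For separable $E$, the existence of one such norm follows from a theorem of Kaufman. The orientable spaces include $\ell_\infty$, all locally uniformly rotund spaces, and all spaces $C(K)$ with $K$ a linearly ordered compact space. The spaces $\ell_\infty/c_0$, $\ell_\infty(\Gamma)$ with $\Gamma$ uncountable, and an Asplund space constructed below are not orientable. In these, no separable subspace is antiproximinal for any equivalent norm.**

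**1.** Throughout, $E$ is a real Banach space with closed unit ball $B$. If $|\cdot|$ is an equivalent norm, $NA(|\cdot|)$ is the set of functionals which attain their supremum on its unit ball. A closed subspace $N$ is *antiproximinal* for $|\cdot|$ if no point outside $N$ has a nearest point in $N$. By the Hahn–Banach theorem, this is the same as
$$N^\perp\cap NA(|\cdot|)=\{0\}.$$
A function $\varphi$ on $E$ is *$N$-invariant* if $\varphi(x+n)=\varphi(x)$ for all $x\in E$ and $n\in N$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

Luna [8, Lemma 1.7] proved the following. Let $C$ be closed and convex, and let $N$ be a finite dimensional subspace which meets the asymptotic cone of $C$ only at $0$. Then every element of $N^\perp$ which is bounded above on $C$ is a norm limit of elements of $N^\perp$ attaining their suprema on $C$. His Proposition 1.8 and Corollary 1.9 rest on this lemma. To see how far it can be taken, we use a criterion of James [6], with the functionals extended to $E$.

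LEMMA 1.1. *If $N$ is a nonreflexive closed subspace of $E$, there exist $x_k\in N$ and $u_i^*\in E^*$ with $\|x_k\|\le 2$, $\|u_i^*\|\le1$ and*
$$u_i^*(x_k)=1\quad(i\le k),\qquad u_i^*(x_k)=0\quad (i>k).$$

Note that $u_i^*\to0$ pointwise on the closed span of $(x_k)$. The next proposition is elementary, and is included only to isolate the real question.

PROPOSITION 1.2. *Let $N$ be a proper closed subspace of $E$.*

(a) *If $N$ is reflexive and $C$ is bounded, closed, convex and nonempty, then the elements of $N^\perp$ attaining their suprema on $C$ are dense in $N^\perp$.*

(b) *If $N$ is not reflexive, then (a) fails for the unit ball of some equivalent norm. There is also a bounded closed convex set with interior points on which no nonzero element of $N^\perp$ attains its supremum.*

*Proof.* (a) The set $C+N$ is closed, by weak compactness. As in [8], apply the Bishop–Phelps theorem to the image of $C$ in $E/N$.

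(b) Use Lemma 1.1, and let $K_m$ be the closed convex hull of $\{x_k\mid k\ge m\}$. Choose $e$ with $\operatorname{dist}(e,N)>1$, and take as a new ball the closed convex hull of $B$ and the points $\pm((1-1/k)e+x_k)$. The functionals $x^*\in N^\perp$ with $x^*(e)>\|x^*\|$ form a nonempty open subset of $N^\perp$, and each has supremum $x^*(e)$ on this ball. Suppose the supremum is attained at $z$. In convex combinations tending to $z$, the total weight of the points $(1-1/k)e+x_k$ with $k\ge m$ must tend to $1$, for every $m$. So $z-e\in K_m$ and $u_m^*(z-e)=1$ for every $m$, which is impossible.

Next let $C$ be the closed convex hull of $\bigcup_k((1-1/k)B+3x_k)$. If a unit vector of $N^\perp$ attains its supremum on $C$ at $z$, the same reasoning gives $\operatorname{dist}(z,3K_m)\le1$ for every $m$. Then $u_m^*(z)\ge2$ for all $m$, whereas $\limsup u_m^*(z)\le \operatorname{dist}(z,3K_1)\le 1$. ∎

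What remains is whether, for a *symmetric* body, $N^\perp$ must contain even one support functional. The closest earlier result is due to Kaufman [7]. For separable $E$ and nonreflexive $N$, he showed that any analytic set with the obvious algebraic properties is, for some equivalent norm, the set of points having a nearest point in $N$. Taking this set to be $N$ makes $N$ antiproximinal. Rmoutil [12, §5] gave related renormings for subspaces of finite codimension, which include antiproximinal ones in $\ell_1$.

Call $E$ *orientable* if there is a sequence of closed convex sets in $E$ such that, for each $x\ne0$, one of the sets contains exactly one of $x$ and $-x$. Equivalently, there is a sequence of Lipschitz convex functions $\varphi_j$ such that
$$\varphi_j(x)=\varphi_j(-x)\ \text{ for all } j\quad\text{implies}\quad x=0. \tag{1}$$
One passes from sets to functions by taking distances, and back by taking sublevel sets at rational levels. The property is unaffected by equivalent renorming.

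LEMMA 1.3. *Let $N$ be a closed subspace of $E$ and $|\cdot|$ an equivalent norm. If $x\neq0$ and $|x+n|=|x-n|$ for all $n\in N$, then $\operatorname{dist}(x,N)=|x|$ in this norm, and $N$ is not antiproximinal. Such an $x$ exists if $N$ is separable and $E$ is not orientable.*

*Proof.* We have $2|x|\le|x+n|+|x-n|=2|x+n|$, which gives the first assertion. For the second, let $(n_j)$ be dense in $N$. The functions $\varphi_j(x)=|x+n_j|$ cannot satisfy (1). ∎

The converse is harder, because $N$ need not be complemented and $E/N$ need not be orientable. We first adapt the functions in (1) to the subspace.

LEMMA 1.4. *Let $E$ be orientable and let $N$ be a nonreflexive closed subspace. There are a closed subspace $N_0\subset N$, sequences $(x_k)\subset N_0$ and $(u_i^*)$ as in Lemma 1.1 with $u_i^*\to0$ pointwise on $N_0$, and $1$-Lipschitz convex functions $\varphi_j$ satisfying (1), such that each $\varphi_j$ either is $N_0$-invariant, or is linear with $\lim_k\varphi_j(x_k)$ existing.*

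*Proof.* Apply Lemma 1.1 and let $N_0$ be the closed span of $(x_k)$. Choose $v_m^*$ in the unit ball of $E^*$ with $\|n\|=\sup_m|v_m^*(n)|$ for $n\in N_0$. Passing to the same subsequence of $(x_k)$ and of $(u_i^*)$, we may assume that $\lim_k v_m^*(x_k)$ exists for each $m$.

Put $Z=\bigcap_m\ker v_m^*$. For $z\in Z$ and $n\in N_0$ we have $\|n\|\le\|z+n\|$, and hence $\|z\|\le2\|z+n\|$. So the quotient map $Q:E\to E/N_0$ is an isomorphism on $Z$. Let $(D_l)$ be closed convex sets witnessing orientability. The sets $Q(D_l\cap Z)$ are closed and convex. Let $(\varphi_j)$ list the $v_m^*$ together with the functions
$$y\mapsto\operatorname{dist}(Qy,Q(D_l\cap Z))\qquad(D_l\cap Z\ne\emptyset).$$
If $x\notin Z$, some $v_m^*$ distinguishes $x$ from $-x$. If $0\ne x\in Z$, one of the distance functions vanishes at exactly one of $x$ and $-x$. ∎

In the following construction, each point $y$ is displaced by a small vector of $N$. The displacement is odd in $y$, and it runs off along $(x_k)$ with a sign read from the numbers $\varphi_j(y)-\varphi_j(-y)$. The use of a divergent sequence to destroy nearest points appears in [12]. The difficulty here is that a minimizing sequence may already run off with the opposite sign, and so cancel the displacement. A second family of tests, interlaced with the first, excludes this. The series defining $G$ below is a familiar device from locally uniformly rotund renorming [3].

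PROPOSITION 1.5. *Let $E$ be orientable, let $N$ be a nonreflexive closed subspace, and let $\delta>0$. There is a norm $|\cdot|$ on $E$ with $(1-\delta)\|x\|\le|x|\le(1+\delta)\|x\|$ for which $N$ is antiproximinal.*

*Proof.* Apply Lemma 1.4. Since $N^\perp\subset N_0^\perp$, we may assume $N=N_0$. Define $U:\ell_1\to N$ by $Uc=\sum_kc(k)x_k$, and put $T_i(c)=\sum_{k\ge i}c(k)$. Then $\|U\|\le2$ and $u_i^*(Uc)=T_i(c)$. Set
$$p_k(y)=\sup_{i\ge k}u_i^*(y),\qquad p(y)=\lim_kp_k(y).$$
These functions are convex and $1$-Lipschitz, and $p$ is $N$-invariant. Let $(\psi_l)_{l\ge1}$ list $p$, the $p_k$ and the $\varphi_j$.

Fix $0<\varepsilon<1/6$. The function $\theta(s)=s+\sqrt{1+s^2}$ is strictly convex, with $0<\theta'<2$. Put
$$G(y)=\|y\|+\varepsilon\sum_l2^{-l}\big[\theta(\psi_l(y))+\theta(\psi_l(-y))-2\theta(\psi_l(0))\big].$$
Then $G$ is even, convex and $2$-Lipschitz, and $\|y\|\le G(y)\le(1+4\varepsilon)\|y\|$.

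Let $\varepsilon_j=3^{-j}\varepsilon$, so that $\sum_{i>j}\varepsilon_i=\varepsilon_j/2$. For $j,k\ge1$ define
$$b_{2j-1,k}(y)=p_k(y)-p(y)-\varepsilon_{2j}/2,\qquad b_{2j,k}(y)=\varphi_j(y)-\varphi_j(-y).$$
Each $b_{j,k}(y)$ is nonincreasing in $k$. For an integer $m\ge1$, let $k_j(y,m)$ be the least $k\le m$ with $b_{j,k}(y)<-1/k$; if there is none, let $k_j(y,m)=m$. With $(e_k)$ the unit vectors of $\ell_1$, put
$$c(y,m)=\sum_j\varepsilon_j\big(e_{k_j(y,m)}-e_{k_j(-y,m)}\big).$$
Thus $\|c(y,m)\|_1\le\varepsilon$ and $c(-y,m)=-c(y,m)$. Finally, let
$$F(x)=\inf\Big\{\mathbb E\big[G(Y)+1/M\big]+3\big\|x-\mathbb E\big[Y+Uc(Y,M)\big]\big\|\Big\}. \tag{2}$$
Here $\mathbb E$ denotes expectation, and the infimum is over all random pairs $(Y,M)$ taking finitely many values in $E\times\{1,2,\dots\}$.

The expression in braces is jointly convex in $x$ and the distribution of $(Y,M)$. So $F$ is convex. It is also even and $3$-Lipschitz. Jensen's inequality, and the choice of $Y=x$ with $M$ large, give
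$$\|x\|-2\varepsilon\le F(x)\le(1+4\varepsilon)\|x\|+6\varepsilon .$$
Hence $\{F\le1\}$ is the unit ball of an equivalent norm, which satisfies the required estimate if $\varepsilon$ is small. We shall prove that
$$F(x)=\inf F(x+N)\quad\text{implies}\quad x\in N. \tag{3}$$
This suffices. Indeed, suppose a nonzero $x^*\in N^\perp$ attains its supremum on $\{F\le1\}$ at $x$. Then $x\notin N$, so $F(x+n)<1$ for some $n\in N$. The supremum is then attained at the interior point $x+n$, which is impossible.

Suppose, then, that $F(x)=\inf F(x+N)$, and put $\gamma=\inf G(x+N)$. For $y\in x+N$, the point $y+Uc(y,m)$ lies in $x+N$, and $F$ is at most $G(y)+1/m$ there. Hence $F(x)\le\gamma$.

Take any minimizing sequence $(Y_\nu,M_\nu)$ for (2), and write
$$y_\nu=\mathbb EY_\nu,\qquad c_\nu=\mathbb Ec(Y_\nu,M_\nu),\qquad r_\nu=x-y_\nu-Uc_\nu .$$
Since $G(y_\nu)\ge G(x-Uc_\nu)-2\|r_\nu\|\ge\gamma-2\|r_\nu\|$, the expression in braces is at least
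$$\gamma+\big[\mathbb EG(Y_\nu)-G(y_\nu)\big]+\mathbb E(1/M_\nu)+\|r_\nu\|.$$
The last three terms are nonnegative, so each tends to $0$. In particular, $r_\nu\to0$, the sequence $(y_\nu)$ is bounded, and $M_\nu\to\infty$ in probability.

We claim also that, for each $l$ and either sign,
$$\psi_l(\pm Y_\nu)-\psi_l(\pm y_\nu)\to0\quad\text{in probability}. \tag{4}$$
Write $\psi=\psi_l(\pm\,\cdot)$ and $a_\nu=\psi(y_\nu)$. Every summand of $G$ is convex, so $\mathbb E\theta(\psi(Y_\nu))-\theta(a_\nu)\to0$. Put
$$\Delta(s,a)=\theta(s)-\theta(a)-\theta'(a)(s-a)\ge0.$$
Since $\theta'>0$ and $\mathbb E\psi(Y_\nu)\ge a_\nu$, we get $\mathbb E\Delta(\psi(Y_\nu),a_\nu)\to0$. For each $\eta>0$, strict convexity bounds $\Delta(s,a)$ away from $0$ when $|s-a|\ge\eta$ and $a$ stays in a bounded set. This proves (4).

We now choose a convenient minimizing sequence. Passing to a subsequence, suppose that $c_\nu$ converges coordinatewise to some $\bar c\in\ell_1$, and that $d_\nu=c_\nu-\bar c$ satisfies $T_1(d_\nu)\to\tau$. Then $\|d_\nu\|_1\le2\varepsilon<1$ and
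$$T_i(d_\nu)\to\tau\quad\text{for each fixed }i. \tag{5}$$
After passing to a further subsequence, there are $i_1<i_2<\cdots$ with
$$|T_i(d_\nu)-\tau|\le1/\nu\quad(i\le i_\nu),\qquad |T_i(d_\nu)|\le1/\nu\quad(i\ge i_{\nu+1}).$$
Replace the distribution of the $\nu$th pair by the average of those numbered $\nu+1,\dots,2\nu$. The new sequence is still minimizing, so everything proved above applies to it. It has the same $\bar c$ and $\tau$. For a given $i$, at most one index $\mu$ has $i_\mu<i<i_{\mu+1}$. Therefore the new sequence satisfies
$$\sup_i\operatorname{dist}\big(T_i(d_\nu),[-\tau^-,\tau^+]\big)\to0. \tag{6}$$
Passing to one more subsequence, assume that $\psi_l(y_\nu)$ and $\psi_l(-y_\nu)$ converge for every $l$. Define
$$\beta_{j,k}^\pm=\lim_\nu b_{j,k}(\pm y_\nu),\qquad \beta_j^\pm=\inf_k\beta^\pm_{j,k}.$$
Let $\chi_j^\pm$ be $1$ if $\beta_j^\pm\ge0$ and $0$ otherwise, and put $s_j=\chi_j^+-\chi_j^-\in\{-1,0,1\}$.

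By (4), $b_{j,k}(\pm Y_\nu)\to\beta_{j,k}^\pm$ in probability. If $\beta_j^\pm\ge0$, it follows that $k_j(\pm Y_\nu,M_\nu)\to\infty$ in probability. If $\beta_j^\pm<0$, then $\beta_{j,k}^\pm<-1/k$ for some $k$, and $k_j(\pm Y_\nu,M_\nu)\le k$ with probability tending to $1$. In either case,
$$\lim_\nu\mathbb P\big(k_j(\pm Y_\nu,M_\nu)\ge i\big)=\chi_j^\pm\quad\text{for all large }i.$$
Now
$$T_i(c_\nu)=\sum_j\varepsilon_j\big[\mathbb P(k_j(Y_\nu,M_\nu)\ge i)-\mathbb P(k_j(-Y_\nu,M_\nu)\ge i)\big],$$
and the left side tends to $T_i(\bar c)+\tau$. Let $\nu\to\infty$ and then $i\to\infty$. Since the $j$th term is bounded by $\varepsilon_j$, we obtain
$$\tau=\sum_j\varepsilon_js_j. \tag{7}$$

Next we compute the $s_j$ of odd index. Put $w=x-U\bar c$. Then
$$y_\nu=w-Ud_\nu-r_\nu,\qquad u_i^*(y_\nu)=u_i^*(w)-T_i(d_\nu)-u_i^*(r_\nu).$$
By $N$-invariance, $p(y_\nu)\to p(w)$. By (5), $\lim_\nu p_k(y_\nu)\ge p_k(w)-\tau\ge p(w)-\tau$. Also $p_k\ge p$. These facts and (6) give
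$$\tau^-\le\lim_\nu\big(p_k(y_\nu)-p(y_\nu)\big)\le p_k(w)-p(w)+\tau^- .$$
Letting $k\to\infty$, we get $\beta^+_{2j-1}=\tau^--\varepsilon_{2j}/2$. The same argument for $-y_\nu$ gives $\beta^-_{2j-1}=\tau^+-\varepsilon_{2j}/2$. Thus
$$s_{2j-1}=\begin{cases}-\operatorname{sign}\tau&\text{if }|\tau|\ge\varepsilon_{2j}/2,\\ 0&\text{otherwise.}\end{cases} \tag{8}$$

Suppose that some $s_j$ is nonzero, and take the least such $j$. By (7), $s_j\tau\ge\varepsilon_j/2$. If $j$ is odd, this contradicts the sign in (8). If $j$ is even, (8) gives $s_{j-1}\ne0$, contrary to the choice of $j$. So every $s_j$ vanishes, and $\tau=0$.

It follows that $\varphi_j(\pm y_\nu)\to\varphi_j(\pm w)$. This is clear if $\varphi_j$ is $N$-invariant. If $\varphi_j$ is linear and $\varphi_j(x_k)\to\lambda$, then
$$\varphi_j(Ud_\nu)=\sum_kd_\nu(k)\big(\varphi_j(x_k)-\lambda\big)+\lambda T_1(d_\nu)\to0,$$
because $(d_\nu)$ is bounded in $\ell_1$ and tends to $0$ coordinatewise. Hence
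$$0=s_{2j}=\operatorname{sign}\big(\varphi_j(w)-\varphi_j(-w)\big)\quad\text{for every } j.$$
By (1), $w=0$. So $x=U\bar c\in N$, which proves (3). ∎

THEOREM 1.6. *Let $N$ be a separable proper closed subspace of the real Banach space $E$. The following statements are equivalent.*

(i) *For every equivalent norm on $E$, some nonzero element of $N^\perp$ attains its norm.*

(ii) *Either $N$ is reflexive or $E$ is not orientable.*

*If they fail, every equivalent norm can be approximated, uniformly on bounded sets, by equivalent norms for which $N$ is antiproximinal.*

*Proof.* Proposition 1.2(a) and Lemma 1.3 show that (ii) implies (i). The rest is Proposition 1.5. ∎

So in a given space, either every separable nonreflexive subspace can be made antiproximinal or none can. This can be stated in terms of Riesz's lemma. The condition in (b) below says that $x$ is orthogonal to $N$ in the sense of Roberts [13].

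COROLLARY 1.7. *For a nonreflexive space $E$ the following are equivalent.*

(a) *$E$ is not orientable.*

(b) *For every equivalent norm $|\cdot|$ and every separable closed subspace $N$, there is $x\ne0$ with $|x+n|=|x-n|$ for all $n\in N$.*

(c) *For every equivalent norm and every separable closed subspace $N$, some unit vector is at distance exactly $1$ from $N$.*

(d) *There is one nonreflexive separable closed subspace $N$ for which the conclusion of (c) holds in every equivalent norm.*

*Proof.* Lemma 1.3 gives (a) $\Rightarrow$ (b) $\Rightarrow$ (c). Lemma 1.1 provides a nonreflexive separable subspace, so (c) $\Rightarrow$ (d). Proposition 1.5 gives (d) $\Rightarrow$ (a). ∎

**2.** We now show that both alternatives occur among familiar spaces. A norm is *locally uniformly rotund* if $\|z_n\|=\|z\|=1$ and $\|z_n+z\|\to2$ imply $z_n\to z$. The well ordering in (d) below is used as in Stone's proof that metric spaces are paracompact.

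PROPOSITION 2.1. *The space $E$ is orientable in each of the following cases.*

(a) *There is a bounded linear injection of $E$ into an orientable space.*

(b) *There is a closed subspace $Z$ such that $Z$ and $E/Z$ are orientable.*

(c) *Countably many elements of $E^*$ separate the points of $E$.*

(d) *$E$ has an equivalent locally uniformly rotund norm.*

(e) *$E=C(K)$, where $K$ is a linearly ordered set which is compact in its order topology.*

*Proof.* For (a), take inverse images of the convex sets. For (b), take the sets given in $Z$ together with the inverse images of those given in $E/Z$. For (c), use the functionals in (1).

(d) Well order the unit sphere $S$ of such a norm. For $x\in S$, let $a(x)$ be the first $a\in S$ with $\min(\|x-a\|,\|x+a\|)<1/2$. Then $a(-x)=a(x)$. Put
$$A_j=\{x\in S\mid\|x-a(x)\|\le1/2-1/j\}.$$
For each $x\in S$, either $x$ or $-x$ lies in some $A_j$.

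Suppose $x,z\in A_j$ and $\|x+z\|<1/j$. Then $\|z+a(x)\|<1/2$ and $\|x+a(z)\|<1/2$, so $a(x)=a(z)$. This gives $\|x+z\|>1$, a contradiction. Thus $\operatorname{dist}(-x,A_j)\ge1/j$ for $x\in A_j$.

For such an $x$, choose $x^*$ of norm one with $x^*(-x)=1$. Local uniform rotundity gives $\sup x^*(A_j)<1$. So the Minkowski functional $\varphi_j$ of the closed convex hull of $A_j\cup\frac12B$ satisfies $\varphi_j(x)\le1<\varphi_j(-x)$. By homogeneity, (1) holds.

(e) Put
$$\varphi_m(x)=\max\Big\{\sum_{i=1}^m(-1)^{i-1}x(t_i)\ \Big|\ t_1\le\dots\le t_m\Big\}.$$
This function is sublinear and Lipschitz. Let $\|x\|=1$, and consider increasing chains along which $x$ takes the values $1$ and $-1$ alternately. Finitely many intervals, on each of which $x$ has oscillation less than $2$, cover $K$. So these chains have a greatest length $m\ge1$. Two chains of length $m$ cannot begin with opposite signs, since the earlier initial point could then be placed in front of the other chain. Hence exactly one of $\varphi_m(x)$ and $\varphi_m(-x)$ equals $m$. ∎

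Proposition 1.5 therefore applies to $\ell_\infty$, and to every space with a bounded linear injection into some $c_0(\Gamma)$, since $c_0(\Gamma)$ has an equivalent locally uniformly rotund norm [3]. It also applies to certain spaces with no equivalent strictly convex norm, as such spaces occur in (e); see [5].

For the opposite direction we adapt the stabilization and midpoint arguments which Day [2], Bourgain [1], Partington [11] and Haydon [4] used to rule out strictly convex norms. Call a family $\Phi$ of functions *symmetric* if it contains $\varphi(-\,\cdot)$ whenever it contains $\varphi$. In testing (1), we may always enlarge the family to a symmetric one.

LEMMA 2.2. *Let $\Phi$ be a symmetric family of Lipschitz convex functions on $E$.*

(a) *Let $V=-V$ be bounded, let $x\in V$, and let $W\subset V$. Suppose that $2v-x\in V$ for all $v\in W$, and that $\sup\varphi(W)=\sup\varphi(V)$ for all $\varphi\in\Phi$. Then $\varphi(x)=\varphi(-x)$ for all $\varphi\in\Phi$.*

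(b) *Let $\Phi$ be countable, and let $P$ be a nonempty preordered set in which every decreasing sequence has a lower bound. Let $V_t$ $(t\in P)$ be nonempty bounded sets with $V_u\subset V_t$ for $u\le t$. Then there is $t$ such that $\sup\varphi(V_u)=\sup\varphi(V_t)$ for all $u\le t$ and $\varphi\in\Phi$.*

*Proof.* (a) For $v\in W$,
$$2\varphi(v)\le\varphi(x)+\varphi(2v-x)\le\varphi(x)+\sup\varphi(V).$$
So $\varphi(x)=\sup\varphi(V)$. Applying this to $\varphi(-\,\cdot)$ gives $\varphi(-x)=\sup\varphi(-V)=\varphi(x)$.

(b) List $\Phi$ as $(\varphi_n)$, with each member repeated infinitely often. Choose $t_{n+1}\le t_n$ so that
$$\sup\varphi_n(V_{t_{n+1}})<\inf_{u\le t_n}\sup\varphi_n(V_u)+1/n.$$
Any lower bound $t$ of $(t_n)$ has the required property. ∎

THEOREM 2.3. *The spaces $\ell_\infty/c_0$ and $\ell_\infty(\Gamma)$, for uncountable $\Gamma$, are not orientable. Moreover, let $\kappa$ be an infinite cardinal, and suppose that $E$ contains an isomorphic copy of $\ell_\infty(\Gamma)$ with $|\Gamma|>\kappa$. Then no closed subspace of $E$ of density at most $\kappa$ is antiproximinal for any equivalent norm.*

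*Proof.* Let $\Phi$ be a countable symmetric family of Lipschitz convex functions on $\ell_\infty/c_0$. Order the infinite sets of integers by inclusion modulo finite sets. Let $V_A$ consist of the classes of the $\{-1,0,1\}$-valued sequences supported in $A$. Choose $A$ by Lemma 2.2(b), and split it into infinite sets $A_1,A_2,\dots$.

Let $v_1$ be the class of the indicator of $A_1$. Since $\sup\varphi(V_{A_n})=\sup\varphi(V_A)$, we can choose $v_n\in V_{A_n}$ for $n\ge2$ so that $\sup_n\varphi(v_n)=\sup\varphi(V_A)$ for every $\varphi\in\Phi$. Let $x$ be the class of the pointwise sum of the representatives supported in the $A_n$. Then $x\neq0$, and $x$ and all the $2v_n-x$ lie in $V_A$. By Lemma 2.2(a), (1) fails for $\Phi$.

Now let $\Phi$ be a symmetric family of at most $\kappa$ Lipschitz convex functions on $\ell_\infty(\Gamma)$. Passing to a subspace, assume that $\Gamma$ is the successor cardinal $\kappa^+$. Let $V_\alpha$ consist of the $\{-1,0,1\}$-valued functions whose support is a bounded subset of $[\alpha,\kappa^+)$. Each function $\alpha\mapsto\sup\varphi(V_\alpha)$ is nonincreasing, and hence eventually constant. Since $\kappa^+$ is regular, all of them are constant from some $\alpha_0$ on.

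By transfinite recursion choose $v_\xi\in V_{\alpha_0}$ $(\xi<\kappa)$, with successive supports and $v_0\ne0$, so that $\sup_\xi\varphi(v_\xi)=\sup\varphi(V_{\alpha_0})$ for all $\varphi\in\Phi$. Their pointwise sum $x$ is nonzero and satisfies Lemma 2.2(a) with $V=V_{\alpha_0}$. So $\varphi(x)=\varphi(-x)$ for all $\varphi\in\Phi$.

Taking $\kappa=\aleph_0$ shows that $\ell_\infty(\Gamma)$ is not orientable. For the last assertion, restrict the functions $|\cdot+n|$ to the copy of $\ell_\infty(\Gamma)$, with $n$ running through a symmetric dense subset of the subspace, and apply the first part of Lemma 1.3. ∎

In particular, every Banach space has a superspace in which it is never antiproximinal. Also, the answer in Theorem 1.6 is not determined by $N$ and $E/N$. The space $c_0$ can be made antiproximinal in $\ell_\infty$ but not in $c_0\oplus(\ell_\infty/c_0)$, although the quotient is the same.

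The spaces in Theorem 2.3 all contain $\ell_\infty$. The next example shows that this is not necessary. It admits only certain coded infinite sums, the coding being in the spirit of Maurey and Rosenthal [9].

THEOREM 2.4. *There is a scattered compact space $K$ such that $C(K)$ is not orientable. Thus there is a nonreflexive Asplund space in which, for every equivalent norm, the annihilator of every separable subspace contains a nonzero norm attaining functional.*

*Proof.* Let $\Lambda$ be a set of cardinality $\mathfrak c$, and let $T$ be the set of all functions from countable ordinals into $\Lambda$. For $t\in T$, let $T_t$ be the set of extensions of $t$, including $t$. Write $t\lambda$ for $t$ followed by $\lambda\in\Lambda$.

Let $\mathcal S$ be the set of countably supported functions $T\to\{-1,0,1\}$. Both $T$ and $\mathcal S$ have cardinality $\mathfrak c$. So we may fix an injection $\sigma\mapsto[\sigma]$ from the finite sequences in $\mathcal S$, including the empty one, into $\Lambda$. Say that a sequence $(v_n)$ in $\mathcal S$ is *coded at $t$* if
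$$\operatorname{supp}v_n\subset T_{t[v_1,\dots,v_{n-1}]}\quad\text{for every }n\ge1.$$
These supports are pairwise disjoint. In this case call each of the two sequences of sets $(v_n^{-1}(1))$ and $(v_n^{-1}(-1))$ *admissible at $t$*.

Let $\mathcal R$ be the smallest ring of subsets of $T$ which contains the singletons and contains the union of every admissible sequence of its members. All members of $\mathcal R$ are countable. We claim that every $D\in\mathcal R$ has the following property.

$(*)$ For each admissible sequence $(A_n)$, either $A_n\subset D$ for all large $n$, or $A_n\cap D=\emptyset$ for all large $n$.

The sets with this property form a ring containing the singletons. It remains to check $D=\bigcup D_m$, where $(D_m)$ is admissible at $u$ and each $D_m$ satisfies $(*)$. Let $(A_n)$ be admissible at $t$. There are four cases.

- If $t$ and $u$ are incomparable, then $D$ meets no $A_n$.
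- If $u$ properly extends $t$, then $D$ lies in a single $T_{t\lambda}$, so it meets at most one $A_n$.
- If $t$ properly extends $u$, then all the $A_n$ lie in a single $T_{u\lambda}$. So for some $m$ we have $A_n\cap D=A_n\cap D_m$ for all $n$, and $(*)$ for $D_m$ applies.
- Let $t=u$. If the two underlying coded sequences coincide, then either $A_n=D_n$ for all $n$, or $D$ meets no $A_n$. If they differ, then for large $n$ the code $[v_1,\dots,v_{n-1}]$ belonging to $A_n$ is not the code of any initial segment of the other sequence. So $A_n\cap D=\emptyset$.

This proves the claim.

Next we show that, for each $A\in\mathcal R$, the Boolean algebra $\{D\in\mathcal R\mid D\subset A\}$ has only countably many ultrafilters. This holds for singletons, and it is preserved by finite unions and differences. Let $A=\bigcup A_n$, where $(A_n)$ is an admissible sequence of members of $\mathcal R$ for which it holds. An ultrafilter containing some $A_n$ is determined by its trace on $A_n$. By $(*)$, an ultrafilter containing no $A_n$ consists precisely of those $D$ which contain $A_n$ for all large $n$, so there is at most one of these. The assertion follows from the minimality of $\mathcal R$.

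Let $K$ be the Stone space of the algebra of subsets of $T$ generated by $\mathcal R$. Exactly one point of $K$ contains no member of $\mathcal R$. Every other point has a countable compact open neighborhood. Since countable compact Hausdorff spaces are scattered, $K$ is scattered. So $C(K)$ is an Asplund space [10]. We identify it with the closed span in $\ell_\infty(T)$ of the constants and the indicators of members of $\mathcal R$.

Let $\Phi$ be a countable symmetric family of Lipschitz convex functions on $C(K)$, and put
$$V_t=\{v\in\mathcal S\mid \operatorname{supp}v\subset T_t,\ \ v^{-1}(1)\in\mathcal R,\ \ v^{-1}(-1)\in\mathcal R\}.$$
Write $u\le t$ when $u$ extends $t$. Every decreasing sequence in $T$ has a lower bound, so we may choose $t$ by Lemma 2.2(b). Let $v_1$ be the indicator of the point $t[\emptyset]$. Recursively choose
$$v_n\in V_{t[v_1,\dots,v_{n-1}]}\qquad(n\ge2)$$
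so that $\sup_n\varphi(v_n)=\sup\varphi(V_t)$ for all $\varphi\in\Phi$. This is possible because each $\varphi$ has the same supremum on every one of these sets as on $V_t$.

The sequence $(v_n)$ is coded at $t$, so its pointwise sum $x$ is a nonzero element of $V_t$. Since $\mathcal R$ is a ring, each $2v_n-x$ also lies in $V_t$. By Lemma 2.2(a), $\varphi(x)=\varphi(-x)$ for all $\varphi\in\Phi$. Thus $C(K)$ is not orientable. The last assertion follows from Lemma 1.3. ∎

The separability of $N$ cannot be dropped from Theorem 1.6. In any nonreflexive space, the kernel of a functional which does not attain its norm is antiproximinal. We have not characterized the nonseparable subspaces of a nonorientable space which can be made antiproximinal, and we do not know whether every strictly convex space is orientable.
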